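\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\title{A short proof of the characterization of unique key hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional dependencies of a relational database are described by a pure Horn function, and different functions may have the same minimal keys. B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino characterized the Sperner hypergraphs on a finite nonempty ground set that are the minimal keys of exactly one pure Horn function: whenever a new element is added to a minimal transversal, the resulting set must contain a second minimal transversal.

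We give a short proof of this theorem from the definitions. Once truth assignments are recorded by their zeros, each direction comes down to inspecting a single clause. For a nonempty Sperner hypergraph that fails the condition, the proof also identifies the maximal functions with these minimal keys other than the canonical one. Finally, we give a brief derivation of the known co-$\mathsf{NP}$-completeness of the recognition problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V$ be a finite nonempty set of Boolean variables. For $A\subseteq V$ and $v\in V\setminus A$, the \emph{pure Horn clause} $A\to v$ is the disjunction $v\vee\bigvee_{a\in A}\bar a$, where $A$ may be empty. A function $h:\{0,1\}^V\to\{0,1\}$ is \emph{pure Horn} if it can be written as a conjunction of such clauses, called a \emph{pure Horn CNF}. An \emph{implicate} of $h$ is a clause that holds at every assignment satisfying $h$. A set $K\subseteq V$ is a \emph{key} of $h$ if all the clauses $K\to v$ with $v\notin K$ are implicates, and $\cK(h)$ stands for the family of inclusionwise minimal keys. This family is a \emph{Sperner hypergraph}: its members are pairwise incomparable. It need not determine $h$. For instance, on $V=\{a,b\}$ the functions $\bar a\vee b$ and $b$ both have $\{a\}$ as their only minimal key.

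These notions come from database theory, where variables are attributes and implicates are functional dependencies \cite{A74}. Demetrovics \cite{D79} showed that every nonempty Sperner hypergraph occurs as a family of minimal keys. B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino \cite{BBCKM} call a Sperner hypergraph \emph{unique key} if it equals $\cK(h)$ for exactly one pure Horn function $h$. Their main structural theorem \cite[Theorem~5]{BBCKM} characterizes these hypergraphs by an exchange property of the minimal transversals. Their proof first determines, through three lemmas, all clauses that can be added to a canonical CNF without changing the keys. This uses projections of hypergraphs, Seymour's duality between projections and induced subhypergraphs, and the fact that a Sperner hypergraph and its minimal transversals cover the same elements. Two exchange arguments then lead back from projections to transversals.

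Closely related work is phrased in terms of closure operations and \emph{antikeys}, that is, maximal non-keys \cite{T86,BDK87,DT94}. We recall from this literature, in particular from Burosch, Demetrovics and Katona \cite{BDK87} and Demetrovics and Thi \cite{DT94}, a uniqueness criterion asking that subsets of antikeys be intersections of antikeys. We could not check this attribution, or the proofs given there, against the full texts. The natural proof along those lines identifies pure Horn functions with intersection-closed families containing $V$. It then finds the smallest and the largest such family with the given antikeys, and reduces their equality to the sets obtained by deleting one element from an antikey.

\paragraph{Our results}
Section~\ref{sec:ukhf} proves the characterization of \cite{BBCKM} in full, without relying on any cited result. The proof uses no projections or duality identities, and no closure operator or intersection-closed family. Its only lemma restates the definition of a key. That lemma is standard: it is the complemented form of \cite[Lemma~3]{BBM}, and \cite[Lemma~2]{BBCKM} is a variant of it. Our contribution is the observation that the theorem follows from it directly, because it suffices to look at one clause that is violated by a transversal but by no minimal transversal.

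Section~\ref{sec:ukg} derives the co-$\mathsf{NP}$-completeness theorem of \cite{BBCKM} from the characterization. There we adapt known reductions for shedding vertices \cite{LT,FMW}.

\section{Unique Key Horn Functions}
\label{sec:ukhf}

We first fix some notation. We abbreviate $X\cup\{v\}$ to $X+v$ and $X\setminus\{v\}$ to $X-v$. A \emph{transversal} of $\cB\subseteq 2^V$ is a subset of $V$ meeting every member of $\cB$, and $\cB^d$ is the family of minimal transversals. As in \cite{BBCKM}, the canonical CNF of $\cB$ is
\[
\Phi_\cB=\bigwedge_{B\in\cB}\ \bigwedge_{v\in V\setminus B}(B\to v).
\]

We record a truth assignment by the set $Z$ of variables to which it gives the value $0$. Thus
\begin{equation}\label{eq:viol}
Z \text{ violates } A\to v \quad\Longleftrightarrow\quad v\in Z\subseteq V\setminus A.
\end{equation}
A \emph{zero pattern} of $h$ is a nonempty set $Z$ whose assignment satisfies $h$. The empty set violates no pure Horn clause, so a pure Horn function is determined by its zero patterns.

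\begin{lemma}\label{lem:keys}
Let $h$ be a pure Horn function and $\cB\subseteq 2^V$ a Sperner hypergraph. Then $\cK(h)=\cB$ if and only if the minimal zero patterns of $h$ are exactly the members of $\cB^d$.
\end{lemma}
\begin{proof}
By definition, $V\setminus X$ fails to be a key if and only if some satisfying assignment is $1$ outside $X$ and $0$ somewhere in $X$, that is, if and only if $X$ contains a zero pattern. On the other hand, $V\setminus X$ contains no member of $\cB$ if and only if $X$ is a transversal. As $\cB$ is Sperner, $\cK(h)=\cB$ means that the keys are the sets containing a member of $\cB$. Equivalently, the sets containing a zero pattern are the transversals. These two families are closed upwards, so they coincide exactly when their minimal members do.
\end{proof}

By \eqref{eq:viol}, a nonempty set violates a clause of $\Phi_\cB$ if and only if it is disjoint from some $B\in\cB$. Hence, for $\cB\neq\emptyset$, \emph{the zero patterns of $\Phi_\cB$ are the transversals of $\cB$}. In particular, $\cK(\Phi_\cB)=\cB$ in this case.

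\begin{theorem}[{\cite[Theorem~5]{BBCKM}}]\label{thm:main}
Let $\cB\subseteq 2^V$ be a Sperner hypergraph. The following are equivalent.
\begin{enumerate}
\item[(i)] Exactly one pure Horn function $h$ satisfies $\cK(h)=\cB$, namely $h=\Phi_\cB$.
\item[(ii)] For every $T\in\cB^d$ and $v\in V\setminus T$, the set $T+v$ contains a member of $\cB^d$ other than $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\cB=\emptyset$, then both statements fail, as $V$ is always a key and $\cB^d=\{\emptyset\}$. Let $\cB\neq\emptyset$.

Suppose that (ii) fails for $T$ and $v$, and let $C$ be the clause $(V\setminus(T+v))\to v$. A set $Z$ violates $C$ exactly when $v\in Z\subseteq T+v$. So the transversal $T+v$ violates $C$, but no minimal transversal does. Therefore $h=\Phi_\cB\wedge C$ differs from $\Phi_\cB$ and has the same minimal zero patterns. Lemma~\ref{lem:keys} gives $\cK(h)=\cB$, so (i) fails.

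Suppose that (i) fails, and take a pure Horn function $h\neq\Phi_\cB$ with $\cK(h)=\cB$. By Lemma~\ref{lem:keys}, all zero patterns of $h$ are transversals, and all minimal transversals are zero patterns of $h$. Since $h\ne\Phi_\cB$, some transversal $X$ violates a clause $A\to v$ of a pure Horn CNF of $h$, that is, $v\in X\subseteq V\setminus A$. No minimal transversal inside $X$ contains $v$, for it would violate the same clause. Choose any minimal transversal $T\subseteq X$. Then $v\notin T$, and every minimal transversal inside $T+v\subseteq X$ lies in $T$, hence equals $T$. So (ii) fails.
\end{proof}

Call $(T,v)$ a \emph{free pair} if it witnesses the failure of (ii): $T\in\cB^d$, $v\notin T$, and $T$ is the only minimal transversal inside $T+v$. Write $h_{T,v}$ for the function $\Phi_\cB\wedge C$ built from it above. With functions ordered pointwise, the proof gives a little more than the theorem.

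\begin{corollary}
Let $\cB$ be a nonempty Sperner hypergraph. Among the pure Horn functions $h\neq\Phi_\cB$ with $\cK(h)=\cB$, the maximal ones are the functions $h_{T,v}$ with $(T,v)$ free. Each of them differs from $\Phi_\cB$ at exactly one assignment.
\end{corollary}
\begin{proof}
If $(T,v)$ is free, then a transversal $Z$ with $v\in Z\subseteq T+v$ must contain $T$, so $Z=T+v$. Hence $h_{T,v}$ arises from $\Phi_\cB$ by removing the single zero pattern $T+v$. For any $h$ as in the statement, the last paragraph of the preceding proof shows that $h\leq\Phi_\cB$ and produces a free pair $(T,v)$ such that $T+v$ violates a clause of $h$. Thus $h\leq h_{T,v}$, and the claim follows.
\end{proof}

As an illustration, take the path $\cB=\{ab,bc,cd\}$ considered in \cite{BBCKM}. Here $\cB^d=\{ac,bc,bd\}$, and the free pairs are $(ac,d)$ and $(bd,a)$. They yield the clauses $b\to d$ and $c\to a$ that appear in that example.

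\begin{remark}\label{rem:check}
For $T\in\cB^d$ and $v\notin T$, the pair $(T,v)$ is free if and only if none of the sets $T-u+v$ with $u\in T$ is a transversal. Indeed, a minimal transversal differs from $T$ exactly when it misses some $u\in T$. Consequently, a free pair can be verified in polynomial time from the list of hyperedges.
\end{remark}

\section{Unique Key Graphs}
\label{sec:ukg}

We turn to the case where $\cB$ is the edge set of a simple graph $G=(V,E)$. The minimal transversals are then the complements of the maximal independent sets. Let $N(v)$ be the set of neighbors of $v$, and put $N[v]=N(v)+v$. A set $S$ \emph{dominates} $N(v)$ if every vertex of $N(v)$ has a neighbor in $S$. The vertex $v$ is \emph{shedding} if no independent set $S\subseteq V\setminus N[v]$ dominates $N(v)$, see \cite{W,LT}. The next statement is a reformulation of \cite[Theorem~8]{BBCKM}.

\begin{corollary}\label{cor:graph}
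A graph is unique key if and only if all of its vertices are shedding.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Remark~\ref{rem:check}, $G$ is not unique key if and only if there are a maximal independent set $I$ and a vertex $v\in I$ such that every $u\notin I$ has a neighbor in $I-v$. In that case $S=I-v$ shows that $v$ is not shedding. Conversely, suppose that $S$ shows that $v$ is not shedding, and extend $S+v$ to a maximal independent set $I$. A vertex $u\notin I$ has a neighbor in $I-v$: by the choice of $S$ if $u\in N(v)$, and by the maximality of $I$ otherwise.
\end{proof}

Levit and Tankus \cite{LT} reduced satisfiability to deciding whether one given vertex fails to be shedding. We use a reduction of this kind, and make all the other vertices shedding by doubling them. Doubled literal vertices appear in the closely related construction of Feghali, Marin and Watrigant \cite[Theorem~6]{FMW}.

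\begin{theorem}[{\cite[Corollary~10]{BBCKM}}]
It is co-$\mathsf{NP}$-complete to decide whether a Sperner hypergraph, given by its ground set and its hyperedges, is unique key. This remains true for graphs.
\end{theorem}
\begin{proof}
Membership in co-$\mathsf{NP}$ follows from Theorem~\ref{thm:main} and Remark~\ref{rem:check}. Given a CNF $\Phi$, take a vertex for each literal, a vertex for each clause, and one more vertex $z$. Join each literal to its negation, and join each clause to its literals and to $z$. Now replace every vertex other than $z$ by two adjacent copies, with copies of adjacent vertices remaining adjacent.

If $v$ and $v'$ are the two copies of a vertex, then $v'\in N(v)$ has no neighbor outside $N[v]$, so $v$ is shedding. The set $N(z)$ consists of the copies of the clauses, and the vertices outside $N[z]$ are the copies of the literals. Hence $z$ fails to be shedding if and only if some set of literals without a complementary pair meets every clause. By Corollary~\ref{cor:graph}, the graph is unique key if and only if $\Phi$ is unsatisfiable.
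\end{proof}

\section{Conclusions}

We proved the characterization of unique key hypergraphs directly from the definitions. For a nonempty Sperner hypergraph, prescribing the minimal keys forces every minimal transversal to be a zero pattern and forbids every non-transversal. A second function therefore exists precisely when one clause can exclude a transversal while keeping all the minimal ones, and the exchange condition of \cite{BBCKM} says that there is no such clause.

\end{document}
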